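# On the Optimal Exponent of Varying-Coefficient Screening with Unbalanced Longitudinal Data

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study how the reliability of marginal screening in varying-coefficient models depends on the subjects' numbers of visits, which may be arbitrarily unequal. Visit times are independent with a density bounded away from zero and infinity, active covariates carry a marginal signal, and within-subject dependence is unrestricted. We propose a polynomial-time screener that can weight subjects differently along each direction of a learned covariance matrix, and we prove sure screening and a bound on the selected size. The exponent of its failure probability is minimax optimal, up to constants, in three settings. When the covariate–response products have two bounded moments, this holds for every design and every Hölder smoothness. When they have four, it holds for every design if the smoothness is at least one. When they are bounded, it holds for every smoothness if each subject either has boundedly many visits or is densely observed. The three exponents differ, and the third shows that the smoothness threshold in the second is sharp.

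*Key words and phrases:* Minimax lower bound, sure screening, unbalanced design, varying-coefficient models.

## 1. Introduction

Longitudinal studies often record far more covariates than subjects, so a screening step usually precedes model fitting. Fan and Lv (2008) introduced sure independence screening for linear models, and Fan, Feng and Song (2011) treated additive models. Fan, Ma and Dai (2014) and Chang, Tang and Wu (2016) considered varying coefficients with independent observations.

For repeated measurements, Song, Yi and Zou (2014) proposed varying-coefficient independence screening (VIS). Theorems of this kind bound a failure probability by a prefactor times $e^{-c\Lambda}$. The *exponent* $\Lambda$ determines how large $\log p$ may be. Let $r$ be the smallest $L_2$ norm of an active marginal signal and $K$ the number of basis functions. The exponent proved for VIS is at most of order $nr^4/K^3$. For boundedly many visits, and a marginal model with an intercept, Cheng et al. (2014) obtained $nr^4/K$. Neither bound improves when subjects are seen more often. Chu, Li and Reimherr (2016) brought within-subject correlation into the screening statistic.

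More is known about the sampling frequency for a single mean curve. Cai and Yuan (2011) found the sparse-to-dense transition in estimation, and Zhang and Wang (2016, 2018) studied scalar weights for subjects. For testing at a fixed level with smoothness $\gamma$, Mostafaiy and Dawood (2026) obtained the separation rate $(nm_H)^{-2\gamma/(4\gamma+1)}\vee n^{-1/2}$, where $m_H$ is the harmonic mean of the visit counts. Butucea and Stepanova (2017) used minimax testing theory for variable selection in Gaussian additive models.

In this paper we show that the optimal screening exponent depends on the whole profile $N_D=\sum_i\min(n_i,D)$ of the visit counts $n_i$, and also on the tails of the data. We assume independent visit times and a marginal signal, as Song, Yi and Zou do.

With two moments we find the optimal exponent for all designs and all smoothness levels. It is never below $\min(nr^2,n^2r^4/K)$. With four moments and $\gamma\ge1$ we again find it for all designs, and it can be larger by a power of $n$. Indeed, a sparse cohort and a dense cohort that are each useless for screening can together handle exponentially many covariates. For $\gamma<1$ that formula fails. We determine its replacement for bounded data and designs that mix sparse with dense subjects.

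Several ingredients come from earlier work. Covariance weighting is classical (Liang and Zeger (1986)). So are diagonal-free quadratic estimates (Bickel and Ritov (1988)) and random-sign priors (Ingster (1993)). Our aggregation step combines the block method of Lugosi and Mendelson (2019) and Joly and Lugosi (2016) with the spectral filtering of Diakonikolas et al. (2017), in a form close to that of Acharya et al. (2022). The use of Grothendieck's inequality for random matrices follows Guédon and Vershynin (2016).

Section 2 defines the screener and Section 3 gives its guarantees. Section 4 contains the lower bounds, Section 5 gives examples, and Section 6 concludes. All proofs are in the Appendix.

## 2. Direction-Weighted Independence Screening

Let $\{\mathbf X_i(t),Y_i(t)\}$, $i=1,\dots,n$, be independent copies of a jointly measurable process with a mean zero response,

$$Y(t)=\mathbf X(t)'\boldsymbol\alpha(t)+\epsilon(t),\qquad t\in[0,1].\tag{2.1}$$

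Subject $i$ is seen at times $t_{i1},\dots,t_{in_i}$. The nonrandom list $n_1\ge\dots\ge n_n\ge1$ is the *design*. The target is $\mathcal M_\star=\{l\le p:\alpha_l\ne0\}$, of size $s_n$. Put $Z_l(t)=X_l(t)Y(t)$ and $\beta_l(t)=EZ_l(t)$. We write $\|\cdot\|$ for the Euclidean, spectral or $L_2[0,1]$ norm.

Let $\phi=(\phi_1,\dots,\phi_K)'$ be orthonormal in $L_2[0,1]$, for example orthonormalized B-splines. Fix $l$ and drop it from the notation. With $m_i=n_i\wedge K$, the score of subject $i$ is

$$V_i=\frac1{m_i}\sum_{j=1}^{m_i}Z_i(t_{ij})\phi(t_{ij}).$$

If the visit times have density $f$, all scores have mean $\theta=\int\beta\phi f$. We screen by an estimate of $\|\theta\|^2$.

For an integer $k$, form blocks $\mathcal B_a=\{i:i\equiv2a \bmod 2k\}$, $a=1,\dots,k$. For a *cap* $D\in[1,K]$ let

$$\bar V_a(D)=\frac{\sum_{i\in\mathcal B_a}(n_i\wedge D)V_i}{\sum_{i\in\mathcal B_a}(n_i\wedge D)}.$$

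The cap $1$ weights subjects equally, and the cap $K$ weights the retained visits equally. Each block yields two estimates $S_a,\tilde S_a$ of $\theta$, in one of two ways.

**Fixed cap.** Take $S_a=\tilde S_a=\bar V_a(D)$.

**Learned caps.** Let $r\in(0,1]$ be the signal level and let $A\ge1$. Split $Z$ into $Z^\flat=Z1(|Z|\le A)$ and $Z^\sharp=Z-Z^\flat$, and split the scores accordingly. Let $D^+$ be the largest integer with $\sum_im_i1(m_i\ge D^+)\ge N_K/2$, and put $D^-=D^+\wedge r^{-1}$. The pilot set $\mathcal I$ consists of the odd $i$ with $m_i\ge D^+$, so it is disjoint from the blocks. With $M_2$ an upper bound on $f$, set

$$\hat\Sigma=\frac{\sum_{i\in\mathcal I}m_iV_i^\flat V_i^{\flat\prime}\,1\{m_i\|V_i^\flat\|^2\le4M_2A^2K\}}{\sum_{i\in\mathcal I}m_i}+\frac{\mathbf I}{D^-}.$$

Let $(\hat\lambda_j,e_j)$ be its eigenpairs and $\mathcal J=\{j:\hat\lambda_j>8M_2/D^-\}$. Put $D_j=1\vee\hat\lambda_j^{-1}$ and $\Pi=\sum_{j\notin\mathcal J}e_je_j'$. Take

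$$S_a=\sum_{j\in\mathcal J}e_je_j'\bar V_a^\flat(D_j)+\Pi\bar V_a^\flat(D^-)+\bar V_a^\sharp(1),\tag{2.2}$$

and define $\tilde S_a$ in the same way with $D^+$ in place of $D^-$ in the middle term. Repeated visits are thus discounted most in the directions where subjects differ most.

**Aggregation.** Let $H$ and $J$ be $k\times k$ matrices with zero diagonal and off-diagonal entries $H_{ab}=(S_a'\tilde S_b+S_b'\tilde S_a)/2$ and $J_{ab}=1$. Start from $w=(1,\dots,1)'$ and repeat the following while $\sum_aw_a\ge0.9k$.

1. Record $T(w)=w'Hw/w'Jw$ and $R(w)=\operatorname{diag}(w)^{1/2}\{H-T(w)J\}\operatorname{diag}(w)^{1/2}$. Stop if $R(w)=0$.
2. Let $u$ be a unit eigenvector of $R(w)$ for an eigenvalue of largest modulus. Replace each $w_a$ by $w_a-su_a^2$, with the largest $s$ that keeps all weights nonnegative.

Each round sets a new weight to zero, so there are at most $k$ rounds. Let $\hat T_l$ be the recorded $T(w)$ with the smallest $\|R(w)\|$. The selected set is

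$$\widehat{\mathcal M}_{\nu_n}=\{l:\hat T_l\ge\nu_n\}.$$

The cost per covariate is polynomial in $n$ and $K$.

## 3. Theoretical Results

We use the following conditions.

**A.** The $t_{ij}$ are i.i.d. and independent of the processes, with a density satisfying $0<M_1\le f\le M_2$.

**B($q$).** $(E|X_l(t)Y(t)|^q)^{1/q}\le1$ for all $l$ and $t$. For $q=\infty$ this means $|X_l(t)Y(t)|\le1$.

**C.** $\|\beta_l\|\ge r$ for $l\in\mathcal M_\star$.

**D.** For $l\in\mathcal M_\star$, the $L_2$ distance from $\beta_l$ to the span of $\phi$ is at most $M_1r/\{2(M_1+M_2)\}$.

The bound $1$ in B($q$) fixes the scale of $Y$. After rescaling, Conditions B, D and E of Song, Yi and Zou (2014) imply B(4), and their signal level is $r^2=c_1n^{-2\kappa}$. Our Condition D plays the role of their Condition F. As printed, F allows a squared error of order $Kr^2$, which would let $\beta_l$ be orthogonal to the splines, so we require order $r^2$. For Hölder smoothness $\gamma$, D holds for splines of sufficient order with $K\asymp r^{-1/\gamma}$ (Schumaker (1981)).

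**Lemma 1.** *Under A, B(2), C and D, $\|\theta_l\|\le M_2\|\beta_l\|$ for all $l$, and $\|\theta_l\|\ge M_1r/2$ for $l\in\mathcal M_\star$.*

Recall that $N_D=\sum_i(n_i\wedge D)$, and define

$$\Lambda_2=\max_{1\le D\le K}\min\Big\{\frac{r^2N_D}{D},\frac{r^4N_D^2}{K}\Big\},\qquad \Lambda_4=\min\Big\{nr^2,\ \min_{1\le D\le K}\frac{r^4N_D^2}{D}\Big\},$$

$$\Lambda_\infty=\Lambda_2\vee\min\Big\{\Lambda_4,\ \frac{rN_K}{K},\ \frac{r^4N_KN_{K\wedge r^{-1}}}{K}\Big\}.$$

**Theorem 1.** *Suppose A, C and D hold, and let the design be arbitrary. Consider any of the following cases:*

*(i) B(2) holds and $\Lambda=\Lambda_2$;*

*(ii) B(4) holds, $K\le M_3/r$ for a constant $M_3\ge1$, and $\Lambda=\Lambda_4$;*

*(iii) B($\infty$) holds and $\Lambda=\Lambda_\infty$.*

*There are positive constants $c_0,c,C$, depending only on $M_1,M_2,M_3$, such that with $\nu_n=M_1^2r^2/16$ and the tuning below,*

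$$P(\mathcal M_\star\subset\widehat{\mathcal M}_{\nu_n})\ge1-Cs_nKe^{-c\Lambda}.$$

The tuning is as follows. Take $k=\lfloor c_0\Lambda\rfloor$. If $\Lambda\le\Lambda_2$, use the fixed cap that attains the maximum in $\Lambda_2$. Otherwise use learned caps, with $A=(K/\Lambda_4)^{1/4}$ in (ii) and $A=1$ in (iii). If $k<50$, keep all covariates. Our probability bounds are then trivial.

Taking $D=1$ shows that every design, under two moments only, allows

$$\log(pK)=o\{\min(n^{1-2\kappa},\,n^{2-4\kappa}K^{-1})\}.$$

The range proved for VIS is at most $o(n^{1-4\kappa}K^{-3})$, under exponential moments. Moreover, all three exponents are nondecreasing in each $n_i$.

The selected set remains small throughout these larger ranges. Let $\lambda_n=\int_0^1\lambda_{\max}\{E\mathbf X(t)\mathbf X(t)'\}\,EY(t)^2\,dt$.

**Theorem 2.** *In each case of Theorem 1,*

$$P\{|\widehat{\mathcal M}_{\nu_n}|\le48(M_2/M_1)^2\lambda_nr^{-2}\}\ge1-CpKe^{-c\Lambda}.$$

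For a response of bounded variance this is the usual order, $n^{2\kappa}$ times a largest eigenvalue.

## 4. Optimality

Fix $\gamma>0$. Let $\mathcal P_q$ be the class of models (2.1) with uniform visit times that satisfy A, B($q$), C and $\lambda_n\le1$, and whose active $\beta_l$ lie in the unit Hölder ball of order $\gamma$. Choose splines with $K\asymp r^{-1/\gamma}$ so that D holds on this class. The minimax risk of screening down to $d$ covariates is

$$\mathcal R_q=\inf_{\widehat{\mathcal M}}\sup_{\mathcal P_q}P\big(\mathcal M_\star\not\subset\widehat{\mathcal M}\ \text{ or }\ |\widehat{\mathcal M}|>d\big).$$

The infimum is over all procedures, marginal or not. Call a design *mixed* if $n_0$ subjects have at least $K$ visits and the others have at most $\bar m$, a constant.

**Theorem 3.** *There are positive constants $r_0,c,C$, depending only on $\gamma$ and, in (iii), on $\bar m$, with the following property. If $r\le r_0$ and $48r^{-2}\le d\le p/2$, then*

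$$c\,e^{-C\Lambda}\le\mathcal R_q\le CpKe^{-c\Lambda}\tag{4.1}$$

*in each of these cases:*

*(i) $q=2$, any $\gamma$, any design, and $\Lambda=\Lambda_2$;*

*(ii) $4\le q\le\infty$, $\gamma\ge1$, any design, and $\Lambda=\Lambda_4$;*

*(iii) $q=\infty$, any $\gamma$, a mixed design, and*

$$\Lambda=\min\Big\{nr^2,\ \frac{n^2r^4}{K}+n_0\min(r,nr^4)\Big\}.\tag{4.2}$$

*In addition, for all $q\ge2$, all $\gamma$ and all designs,*

$$\mathcal R_q\ge\max\Big\{c\,e^{-C\Lambda_4},\ 1-\frac{C(1+\Lambda_4)}{\log(p/d)}\Big\}.\tag{4.3}$$

Here $\log K\lesssim\log p$. In all three cases, therefore, risk $1/p$ is attainable when $\log p\le c\Lambda$ and unattainable when $\log p\ge C(1+\Lambda)$, after adjusting the constants.

In case (ii) more is true if $d\le\sqrt p$. The risk tends to zero when $\log p=o(\Lambda_4)$, and to one when $1+\Lambda_4=o(\log p)$. The models used for (4.3) have bounded covariates and errors. The stronger tail conditions of Song, Yi and Zou thus cannot improve on $\Lambda_4$, and case (ii) covers their twice differentiable setting.

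## 5. Examples

**Balanced designs.** If $n_i=m$ and $nr^2\ge1$, then $\Lambda_4\le\min(nr^2,n^2m^2r^4/K)\le\Lambda_2$. By Theorems 1 and 2 and (4.3), the middle expression is the optimal exponent for all $q\ge2$ and all $\gamma$. Tails do not matter for these designs.

**Two cohorts that help each other.** For a mixed design, $\max(n,n_0D)\le N_D\le\bar mn+n_0D$ when $1\le D\le K$. Taking $D=K\wedge(n/n_0)$ for the upper bound gives

$$\Lambda_4\asymp\min\{nr^2,\ r^4(n^2/K+nn_0)\}.\tag{5.1}$$

Let $\gamma=2$, $r=n^{-9/20}$ and $n_0\asymp n^{17/20}$. Either cohort alone has $\Lambda_4\to0$, because $n^2r^4/K\asymp n^{-1/40}$ and $n_0r^2\asymp n^{-1/20}$. Together they have $\Lambda_4\asymp n^{1/20}$, although the harmonic mean of the $n_i$ is bounded. Splitting the range of $D$ at $n/n_0$ shows that $\Lambda_2\to0$, so this gain is impossible under two moments.

**Rough signals.** Let $\gamma<1$ and $r=n^{-\kappa}$ with $\gamma/(2\gamma+1)<\kappa<1/3$. Take a mixed design with $n_0=\lceil r^{-2}\rceil$. Then $\Lambda_4\asymp n^{1-2\kappa}$, whereas (4.2) is of the smaller order $n^{2-4\kappa-\kappa/\gamma}+n^\kappa$. Hence the restriction $\gamma\ge1$ in Theorem 3(ii) cannot be relaxed, even for bounded data.

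## 6. Conclusion

We have extended the sure screening theorem of Song, Yi and Zou (2014) to larger dimensions and weaker tails, and found the optimal exponent in the three settings of Theorem 3. For general designs, the optimal exponent remains open when $2<q<4$, and when $q>2$ and $\gamma<1$. The tuning uses the signal level and the constants in Conditions A and B. The numerical constants in the proofs are conservative, and we have not studied finite-sample performance.

## Appendix: Proofs

The symbol $\lesssim$ hides constants with the dependence allowed in the relevant theorem. We use that $N_D$ is nondecreasing, $N_D/D$ is nonincreasing, $N_1=n$ and $M_2\ge1$.

### A.1. Proof of Lemma 1

The first claim is Bessel's inequality. For the second, let $g$ be the projection of $\beta_l$ on the span of $\phi$ and $\rho=\|\beta_l-g\|$. Then $\|g\|\ge r-\rho>0$ and

$$\|\theta_l\|\|g\|\ge\int\beta_lgf\ge M_1\|g\|^2-M_2\rho\|g\|.$$

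Hence $\|\theta_l\|\ge M_1r-(M_1+M_2)\rho\ge M_1r/2$. ∎

### A.2. The aggregation step

**Lemma 2.** *Let $k\ge50$ and let the pairs $(S_a,\tilde S_a)$ be independent. Suppose $ES_a=E\tilde S_a=\theta$, $\operatorname{Cov}(S_a)\preceq\Gamma_1$ and $\operatorname{Cov}(\tilde S_a)\preceq\Gamma_2$. Put $\tau_1=\|\Gamma_1\|\vee\|\Gamma_2\|>0$ and $\tau_2=\operatorname{tr}(\Gamma_1\Gamma_2)$. For an absolute constant $C_0$, with probability at least $1-e^{-k/5000}$,*

$$\big|\hat T-\|\theta\|^2\big|\le\|\theta\|^2/2+C_0\big(\tau_1+\sqrt{\tau_2/k}\big).$$

*Proof.* Let $W=H-\|\theta\|^2J$ and $\|W\|_*=\max_{x,y\in\{\pm1\}^k}x'Wy$.

*Step 1: an expectation bound.* For independent square-integrable vectors $z_b$, a bounded set $\mathcal V$ and independent uniform signs $\varepsilon_b$, symmetrization and contraction (Ledoux and Talagrand (1991)) give

$$E\sup_{v\in\mathcal V}\sum_b|v'z_b|\le\sup_{v\in\mathcal V}\sum_bE|v'z_b|+2E\sup_{v\in\mathcal V}v'\sum_b\varepsilon_bz_b.\tag{A.1}$$

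Put $\xi_a=S_a-\theta$ and $\tilde\xi_a=\tilde S_a-\theta$. Fix $I\subset\{1,\dots,k\}$ and write $v_x=\sum_{a\in I}x_a\xi_a$ for signs $x_a$. Applying (A.1) to the unit ball and the vectors $\Gamma_2^{1/2}\xi_a$ gives

$$E\max_x\|\Gamma_2^{1/2}v_x\|\le k\tau_1+2\sqrt{k\tau_2}.$$

Now apply (A.1) conditionally on $(\xi_a)_{a\in I}$, with $\mathcal V=\{v_x\}$:

$$E\max_x\sum_{b\notin I}|v_x'\tilde\xi_b|\le kE\max_x\|\Gamma_2^{1/2}v_x\|+2\sum_{a\in I}E\Big|\xi_a'\sum_{b\notin I}\varepsilon_b\tilde\xi_b\Big|\le k^2\tau_1+4k\sqrt{k\tau_2}.$$

The matrix $(\xi_a'\tilde\xi_b1_{a\ne b})$ is four times the average over $I$ of its restrictions to $I\times I^c$. The matrix $W$ is the symmetric part of its sum with $((\theta'\xi_a+\theta'\tilde\xi_b)1_{a\ne b})$. Therefore

$$E\|W\|_*\le k^2\Delta,\qquad\Delta=2\|\theta\|\sqrt{\tau_1}+4\tau_1+16\sqrt{\tau_2/k}.$$

*Step 2: a large good submatrix.* Let $\eta=200k\Delta$. Let $\Phi$ be the least number of indices whose deletion leaves a principal submatrix of $W$ of norm at most $\eta$.

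Grothendieck's factorization (see Tropp (2009)) states that a symmetric $W$ equals $\operatorname{diag}(z)W_0\operatorname{diag}(z)$ for some unit vector $z$ and some $W_0$ with $\|W_0\|\le2\|W\|_*$. Deleting the indices with $2\|W\|_*z_a^2>\eta$ shows that $\Phi\le2\|W\|_*/\eta$. Thus $E\Phi\le k/100$.

Changing one pair $(S_a,\tilde S_a)$ changes $\Phi$ by at most one. By the bounded differences inequality, with probability at least $1-e^{-k/5000}$ there is a set $G$ with $|G^c|\le k/50$ and $\|W_{GG}\|\le\eta$. We work on this event.

*Step 3: the filter.* For a recorded $w$, write $R=R(w)$ and $\delta=T(w)-\|\theta\|^2$. Let $g$ and $b$ be the total weights on $G$ and $G^c$. Then $g\ge0.88k\ge44$ and $b\le g/44$. Split $(\sqrt{w_a})_a$ as $x+y$, with $x$ supported on $G$ and $y$ on $G^c$. Since $(x+y)'R(x+y)=0$,

$$|x'Rx|=|(2x+y)'Ry|\le\sqrt{(4g+b)b}\,\|R\|\le0.303g\|R\|.$$

Also $x'Rx=w_G'W_{GG}w_G-\delta w_G'J_{GG}w_G$. Here $|w_G'W_{GG}w_G|\le\eta g$ and $w_G'J_{GG}w_G\ge g^2-g\ge43g^2/44$. It follows that

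$$g|\delta|\le1.03\eta+0.311\|R\|,\qquad\|R_{GG}\|\le\eta+g|\delta|\le2.03\eta+0.311\|R\|.\tag{A.2}$$

If $\|R\|>11\eta$, then $\|R_{GG}\|\le\|R\|/2$, and the eigenvector equation gives $\|u_G\|\le\|u_G\|/2+\|u_{G^c}\|$. Such a round removes at most four times as much weight from $G$ as from $G^c$. While all rounds are of this kind, the total weight removed is at most $5|G^c|\le0.1k$, so the loop continues.

Because the loop ends, some recorded $w$ has $\|R\|\le11\eta$. By (A.2) the output satisfies $|\delta|\le6\eta/k=1200\Delta$. Finally, $2400\|\theta\|\sqrt{\tau_1}\le\|\theta\|^2/2+C\tau_1$. ∎

### A.3. The pilot matrix

Consider scores built from any process $Z$ with $\sup_tEZ(t)^2\le v$. Let $U_i=E(V_i\mid Z_i)=\int Z_i\phi f$ and $\mathbf C=EU_iU_i'$. Bessel's inequality and the conditional independence of the visits give

$$\operatorname{tr}\mathbf C\le M_2v,\quad E(V_i-U_i)(V_i-U_i)'\preceq\frac{M_2v}{m_i}\mathbf I,\quad EV_iV_i'\preceq\mathbf C+\frac{M_2v}{m_i}\mathbf I.\tag{A.3}$$

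**Lemma 3.** *Assume A and B(2), and let $\mathbf C$ refer to $Z^\flat$. With probability at least $1-2K\exp\{-crN_K/(A^2K)\}$,*

$$\mathbf C\preceq8M_2\hat\Sigma\qquad\text{and}\qquad\sum_{j\in\mathcal J}\hat\lambda_j\le4M_2.$$

*Proof.* We omit the superscript $\flat$. Since $m_i\le K$, we have $E(m_i\|V_i\|^2\mid Z_i)\le2M_2A^2K$. So the indicator $\chi_i$ in $\hat\Sigma$ equals one with conditional probability at least $1/2$. For any $x$,

$$\chi_i(x'V_i)^2\ge\chi_i(x'U_i)^2/2-\{x'(V_i-U_i)\}^2.$$

By (A.3), and because $m_i\ge D^-$ on $\mathcal I$,

$$\mathbf C/4-M_2\mathbf I/D^-\preceq E(\chi_iV_iV_i')\preceq\mathbf C+M_2\mathbf I/D^-.$$

Hence $\Sigma=E\hat\Sigma$ satisfies $\mathbf C\preceq4M_2\Sigma$ and $\Sigma\preceq\mathbf C+2M_2\mathbf I/D^-$.

We use the matrix Chernoff inequality (Tropp (2012)). If independent positive semidefinite $K\times K$ matrices have norms at most $b$ and means summing to $\mathbf I$, their sum lies between $\mathbf I/2$ and $2\mathbf I$ with probability at least $1-2Ke^{-1/(8b)}$.

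The subjects are sorted, so $P=\sum_{i\in\mathcal I}m_i\ge N_K/4$. Apply the inequality to

$$(m_i/P)\,\Sigma^{-1/2}(\chi_iV_iV_i'+\mathbf I/D^-)\Sigma^{-1/2},\qquad i\in\mathcal I.$$

Since $\Sigma\succeq\mathbf I/D^-$ and $D^-\le1/r$, we can take $b=20M_2A^2K/(rN_K)$. Thus $\Sigma/2\preceq\hat\Sigma\preceq2\Sigma$ with the stated probability, which gives the first claim. For the ordered eigenvalues it also gives $\hat\lambda_j\le2\lambda_j(\mathbf C)+4M_2/D^-$. So $\hat\lambda_j\le4\lambda_j(\mathbf C)$ for $j\in\mathcal J$, and the second claim follows from (A.3). ∎

### A.4. Proofs of Theorems 1 and 2

We may assume $k\ge50$ and $\Lambda\ge1$. We show that Lemma 2 applies with

$$\tau_1\lesssim kr^2/\Lambda,\qquad\tau_2\lesssim k^2r^4/\Lambda.\tag{A.4}$$

The subjects are sorted, so the totals of $n_i\wedge D$ over the $2k$ residue classes differ by at most $D$. Each total is therefore at least $N_D/(4k)$ whenever $N_D\ge4kD$. In that case the normalized weights $\omega_i$ of $\bar V_a(D)$ satisfy

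$$\sum_i\omega_i^2\le\frac{4kD}{N_D},\qquad\sum_i\frac{\omega_i^2}{m_i}\le\frac{4k}{N_D}.\tag{A.5}$$

*Fixed cap.* Here $\Lambda\le r^2N_D/D$ and $\Lambda\le r^4N_D^2/K$. In particular, $N_D\ge4kD$ if $c_0\le1/4$. By (A.3) and (A.5) we can take $\Gamma_1=\Gamma_2=4k(D\mathbf C+M_2\mathbf I)/N_D$. Then $\tau_1\lesssim kD/N_D$ and $\tau_2\lesssim k^2(D^2+K)/N_D^2$, which gives (A.4).

*Learned caps.* Now $\Lambda_2<\Lambda\le\Lambda_4$. We first check that

$$A\ge1\qquad\text{and}\qquad rN_K/(A^2K)\gtrsim\Lambda.\tag{A.6}$$

In case (iii) this follows from the definition of $\Lambda_\infty$. In case (ii), $\Lambda_4>K$ would imply $nr^2>K$ and hence, taking $D=1$, $\Lambda_2\ge nr^2\ge\Lambda_4$. So $\Lambda_4\le K$ and $A\ge1$. Moreover $N_K\ge\sqrt{K\Lambda_4}/r^2$, so $rN_K/(A^2K)\ge\Lambda_4/(rK)\ge\Lambda_4/M_3$.

By (A.6), for small $c_0$ we have $N_D/D\ge N_K/K\ge4k$ for all $D\le K$. Thus (A.5) holds for every cap. The event of Lemma 3 has probability at least $1-2Ke^{-c\Lambda}$, and we condition on a pilot sample in it. The pairs $(S_a,\tilde S_a)$ are then independent, and both members have mean $\theta$. The maximality of $D^+$ gives

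$$N_{D^+}\ge N_K/2,\qquad N_{D^-}\ge N_{K\wedge r^{-1}}/2.$$

By (A.3) and Lemma 3, $\operatorname{Cov}(V_i^\flat)\preceq8M_2(\hat\Sigma+\mathbf I/m_i)$. This bound and the weight matrices in (2.2) are diagonal in the basis $(e_j)$. Also $D_j\hat\lambda_j\lesssim1$ on $\mathcal J$, and $D^-\hat\lambda_j\lesssim1$ off $\mathcal J$. Apply (A.5) to each of the three terms of $S_a$ and $\tilde S_a$. The covariance of a sum of three vectors is at most three times the sum of their covariances, so we can take

$$\Gamma_1=Ck\Big(\mathbf L+\frac{\Pi}{N_{D^-}}+\frac vn\mathbf I\Big),\qquad\Gamma_2=Ck\Big(\mathbf L+\mathbf Q+\frac vn\mathbf I\Big),$$

where $v=\sup_tEZ^\sharp(t)^2\le1$ and

$$\mathbf L=\sum_{j\in\mathcal J}\frac{e_je_j'}{N_{D_j}},\qquad\mathbf Q=\frac{\Pi(D^+\mathbf C+\mathbf I)\Pi}{N_K}.$$

We have $\|\mathbf L\|\le1/n$. Since $N_D^{-2}\le r^4/(D\Lambda_4)$ and $1/D_j\le\hat\lambda_j$, Lemma 3 gives $\operatorname{tr}\mathbf L^2\lesssim r^4/\Lambda_4$. It also gives $\|\Pi\mathbf C\Pi\|\lesssim1/D^-$, so

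$$\|\mathbf Q\|\lesssim(1+rK)/N_K,\qquad\operatorname{tr}\mathbf Q\lesssim K/N_K.$$

Hence $\tau_1\lesssim k(1/n+rK/N_K)\lesssim kr^2/\Lambda$, by (A.6) and $\Lambda\le nr^2$.

In case (iii), $v=0$. Since $\mathbf L\Pi=0$,

$$\tau_2\lesssim k^2\Big(\frac{r^4}{\Lambda_4}+\frac K{N_KN_{D^-}}\Big)\lesssim\frac{k^2r^4}\Lambda.$$

In case (ii), $rK\le M_3$ gives $N_{D^-}\gtrsim N_K$ and $\|\mathbf Q\|\lesssim1/N_K$, while B(4) gives $v^2\le A^{-4}=\Lambda_4/K$. Bounding $\tau_2$ by the product of the Frobenius norms yields

$$\tau_2\lesssim k^2\Big(\frac{r^4}{\Lambda_4}+\frac K{N_K^2}+\frac{\Lambda_4}{n^2}\Big)\lesssim\frac{k^2r^4}{\Lambda_4}.$$

This proves (A.4) in all cases.

*Conclusion.* By (A.4), $\tau_1+\sqrt{\tau_2/k}\lesssim\sqrt{c_0}\,r^2$. For small $c_0$, Lemma 2 shows that for each $l$,

$$\big|\hat T_l-\|\theta_l\|^2\big|\le\|\theta_l\|^2/2+\nu_n/2\tag{A.7}$$

with probability at least $1-CKe^{-c\Lambda}$. An active $l$ has $\|\theta_l\|^2\ge4\nu_n$ by Lemma 1, so it is selected under (A.7). A union bound proves Theorem 1.

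If (A.7) holds for all $l$, each selected $l$ has $\|\theta_l\|^2\ge\nu_n/3$, and hence $\|\beta_l\|^2\ge M_1^2r^2/(48M_2^2)$. By the Cauchy–Schwarz inequality, $\sum_l\beta_l(t)^2\le\lambda_{\max}\{E\mathbf X(t)\mathbf X(t)'\}EY(t)^2$. Thus $\sum_l\|\beta_l\|^2\le\lambda_n$, and Theorem 2 follows. ∎

### A.5. Proof of Theorem 3

The upper bounds follow from Theorems 1 and 2. For (iii), note that $\Lambda_2\ge\min(nr^2,n^2r^4/K)$. Since $N_D\ge\max(n,n_0D)$, the second expression in $\Lambda_\infty$ is at least $\min(nr^2,n_0r,n_0nr^4)$. So $\Lambda_\infty$ is at least half of (4.2).

**A common construction.** Let $\mu=2r\le1/2$. Fix a smooth $\psi$ supported in $(0,1)$ with $0\le\psi\le1$ and $\|\psi\|=1/2$. For an integer $D$, divide $[0,1]$ into $D$ equal cells and put $\psi_h(t)=\psi(Dt-h+1)$. For signs $\zeta_h$, the function $\mu\sum_h\zeta_h\psi_h$ has $L_2$ norm $r$ and Hölder norm $O(rD^\gamma)$. For small $r_0$, it lies in the unit ball for all $D\le K_0$, where $K_0\ge1$ is an integer with $K\lesssim K_0\le K$.

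Draw an index $\ell\in\{1,\dots,p\}$, a vector $\zeta\in\{\pm1\}^D$, and time-constant covariates $X_{li}\in\{\pm1\}$, all uniformly and independently. Given $\zeta$, let $\xi_i=(\xi_{ih})_{h\le D}$ be i.i.d. vectors with mean $\mu\zeta$, independent of $\ell$ and the covariates. Set

$$Y_i(t)=\sum_hy_{ih}\psi_h(t),\qquad y_{ih}=X_{\ell i}\xi_{ih}.$$

Given $(\ell,\zeta)$, this is model (2.1) with $\mathcal M_\star=\{\ell\}$ and $\alpha_\ell=\beta_\ell=\mu\sum_h\zeta_h\psi_h$. It belongs to $\mathcal P_q$ if each $\xi_{ih}$ has $L_q$ norm at most one.

Let $I_i$ be the set of cells visited by subject $i$. We reveal the times, the covariates and $(y_{ih})_{h\in I_i}$, which determine the observations. Let $Q_1$ be the joint law of $\ell$ and these data. It suffices to bound $Q_1(F)$ from below, where $F$ is the failure event of an arbitrary procedure.

Let $Q_0$ be the law under which the $y_{ih}$ are instead uniform signs, independent of each other and of everything else. Then $\ell$ is independent of the data, so $Q_0(F^c)\le d/p\le1/2$. For any event $E$, data processing gives $Q(E)\log\{1/Q'(E)\}\le\mathrm{KL}(Q,Q')+\log2$. Consequently,

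$$Q_1(F)\ge\tfrac14e^{-2\mathrm{KL}(Q_0,Q_1)},\qquad Q_1(F^c)\le\frac{\mathrm{KL}(Q_1,Q_0)+\log2}{\log(p/d)}.\tag{A.8}$$

Write $s_{ih}=X_{\ell i}y_{ih}$. Under $Q_0$ these are independent uniform signs.

**Proof of (4.3) and (ii).** Given $\zeta$, let the $\xi_{ih}$ be independent signs with means $\mu\zeta_h$. Let $J_h$ be the number of subjects visiting cell $h$, and put $b=\operatorname{artanh}\mu$. Given $\ell$ and the times, $dQ_1/dQ_0=\prod_hL_h$, where

$$L_h=\frac12\sum_{z=\pm1}\prod_{i:h\in I_i}(1+z\mu s_{ih})=\frac{\cosh(b\sum_{i:h\in I_i}s_{ih})}{(\cosh b)^{J_h}}.$$

Conditionally,

$$E_0L_h^2=\sum_{j\ge0}\binom{J_h}{2j}\mu^{4j}\le\exp\Big\{\binom{J_h}2\mu^4\Big\}.$$

The inequalities $x^2/2-x^4/12\le\log\cosh x\le x^2/2$ give $-E_0\log L_h\le J_h^2b^4/4$. Since $L_h=1$ when $J_h\le1$, we have $-E_0\log L_h\le\binom{J_h}2b^4$ in all cases.

Subject $i$ visits a given cell with probability at most $(n_i\wedge D)/D$, so $E\sum_h\binom{J_h}2\le N_D^2/(2D)$. Both divergences in (A.8) are therefore $O(r^4N_D^2/D)$. Replacing a real $D\le K$ by $\lfloor D\rfloor\wedge K_0$ increases $N_D^2/D$ by at most a constant factor.

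Alternatively, take $D=1$ and fix $\zeta_1=1$. Both divergences are then $O(nr^2)$. The better of the two choices proves (4.3), and hence (ii).

**Proof of (i).** Use $K_0$ cells and $\xi_i=B_i\zeta/\mu$, with independent $B_i\sim\text{Bernoulli}(\mu^2)$. Then $E\xi_{ih}^2=1$. Let $\mathcal E$ be the event that no cell is visited by two different subjects with $B_i=1$.

Given the $B_i$ and the times, on $\mathcal E$ each nonzero revealed $y_{ih}$ involves its own $\zeta_h$. Their signs are thus independent and uniform, whatever $\ell$ and the covariates are. So $\ell$ is independent of the data given $\mathcal E$, and $Q_1(F)\ge P(\mathcal E)/2$.

Let $\Lambda'$ be $\Lambda_2$ computed with $K_0$ in place of $K$, so that $\Lambda'\lesssim\Lambda_2$. If $nr^2\le16(1+\Lambda')$, the bound $P(\mathcal E)\ge(1-\mu^2)^n\ge e^{-8nr^2}$ suffices.

Otherwise $r^2N_x/x$ exceeds $r^4N_x^2/K_0$ at $x=1$ and is below it at $x=K_0$. The two agree at some $x$, with common value at most $\Lambda'$. At that point $r^2N_x=K_0/x$, and $x>16$ because $nr^2/x\le\Lambda'$.

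At most $N_x/x$ subjects have $n_i>x$. They all have $B_i=0$ with probability at least $e^{-8\Lambda'}$. Independently, by Markov's inequality, with probability at least $1/2$,

$$S:=\sum_{i:n_i\le x}B_in_i\le8r^2N_x\le K_0/2.$$

Given such $B_i$, these $S$ visits fall in distinct cells with probability

$$\prod_{j<S}(1-j/K_0)\ge e^{-S^2/K_0}\ge e^{-64\Lambda'}.$$

Hence $P(\mathcal E)\ge e^{-72\Lambda'}/2$, proving (i).

**Proof of (iii).** By (4.3) and (5.1), it remains to show that

$$\mathcal R_\infty\ge c\exp\{-C(n_0r+n^2r^4/K)\}.\tag{A.9}$$

Use $K_0$ cells. Independently for each subject, take $\xi_i=\zeta$ with probability $\mu$, and otherwise let $\xi_i$ be a fresh uniform sign vector. With probability $(1-\mu)^{n_0}\ge e^{-4n_0r}$, all dense subjects receive fresh vectors. Let $Q_2$ be the law conditional on this event. Under $Q_2$ the dense subjects are distributed as under $Q_0$, independently of the rest. By (A.8) applied to $Q_2$, it suffices to prove $\mathrm{KL}(Q_0,Q_2)\lesssim n^2\mu^4/K_0$.

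Condition on $\ell$ and reveal the sparse subjects one at a time. Given $\zeta$, subject $i$ has likelihood ratio

$$g_i(\zeta)=1-\mu+\mu2^{|I_i|}1\{s_{ih}=\zeta_h\text{ for all }h\in I_i\}.$$

We have $E_0g_i=1$, $E_0(g_i-1)^2\le2^{\bar m}\mu^2$ and $g_i\ge1/2$. Hence $-E_0\log g_i\le E_0\{(g_i-1)^2/g_i\}\le2^{\bar m+1}\mu^2$.

Let $u$ be the uniform law of $\zeta$, and let $g$ be the product of these ratios over the sparse subjects preceding $i$. The posterior $\pi$ of $\zeta$ has density $g/E_ug$ with respect to $u$. By Jensen's inequality,

$$E_0\mathrm{KL}(\pi,u)\le E_0\log\frac{E_ug^2}{(E_ug)^2}\le\log E_uE_0g^2-2E_uE_0\log g\le5\cdot2^{\bar m}n\mu^2.\tag{A.10}$$

Write $I=I_i$, and use the subscript $I$ for marginals. Given the past and the times and covariates of subject $i$, the vector $(s_{ih})_{h\in I}$ has law $u_I$ under $Q_0$ and law $(1-\mu)u_I+\mu\pi_I$ under $Q_2$. Bounding KL by the $\chi^2$ divergence and then using Pinsker's inequality gives

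$$\mathrm{KL}\{u_I,(1-\mu)u_I+\mu\pi_I\}\le2^{\bar m+1}\mu^2\|\pi_I-u_I\|_1^2\le2^{\bar m+2}\mu^2\,\mathrm{KL}(\pi_I,u_I).$$

The set $I$ is independent of $\pi$ and contains each cell with the same probability $\varrho\le\bar m/K_0$. Shearer's inequality (Chung et al. (1986)) states that the average entropy of $\pi_I$ is then at least $\varrho$ times the entropy of $\pi$. Since $E|I|=\varrho K_0$, this says that $E_I\mathrm{KL}(\pi_I,u_I)\le\varrho\,\mathrm{KL}(\pi,u)$.

By (A.10), each subject contributes $O(n\mu^4/K_0)$ to the chain rule for $\mathrm{KL}(Q_0,Q_2)$. Summing over subjects proves (A.9). ∎
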